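\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\En}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\pred}{\widehat{y}}
\newcommand{\tr}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\ind}[1]{\mathbf{I}\left\{#1\right\}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\score}{\mathrm{score}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{PANTRY: How Much Unlabeled Data Does Random Playout Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

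\begin{abstract}
The BISTRO algorithm of Rakhlin and Sridharan for contextual bandits can compete with a class of policies that depends on all $n$ contexts, including those not yet seen. To do so it draws about $n^2$ unlabeled contexts. We determine how far this number can be reduced. With $m$ unlabeled contexts, adaptively chosen costs, a fixed number of actions, and at most $N\le\exp(n^{1/3})$ policies, the minimax regret is
\[
\min\Big\{n,\ \sqrt{n\log(nN)}\,\Big(1+\min\big\{n/m^{1/2},\ n^{5/2}/m^{3/2}\big\}\Big)\Big\}
\]
up to a factor $O(\log n)$. Up to logarithmic factors, $n^{5/3}$ unlabeled contexts are therefore necessary and sufficient for square-root regret. The lower bound applies to all algorithms, and already to two policies that do not depend on the order of the contexts. If unlabeled contexts are disclosed to the adversary after use, the requirement rises to $n^2$, the amount that BISTRO draws.
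\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, picks one of $d$ actions, and observes the cost of that action only. Rakhlin and Sridharan \cite{RS16} studied the hybrid version, in which the contexts $x_1,\ldots,x_n$ are i.i.d.\ from an unknown distribution $P_x$ and the costs may be chosen adaptively. Their algorithm, BISTRO, is based on random playout. On each round it completes the observed contexts to a sequence of length $n$ with new unlabeled draws from $P_x$, using $n(n-1)/2$ draws in all.

Random playout has an unusual consequence \cite[Sections 6.1--6.2]{RS16}, which goes back to \cite{RS15}. The benchmark may be a \emph{data-dependent} class $\F[x_{1:n}]$, such as the policies that satisfy a coverage constraint on the customers who actually arrive. Regret is then
\begin{equation}\label{eq:regret}
\Reg=\sum_{t=1}^n c_t(\pred_t)-\min_{f\in\F[x_{1:n}]}\sum_{t=1}^n c_t(f(x_t)),
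\end{equation}
where $\pred_t$ is the action and $c_t\in[0,1]^d$ the cost vector on round $t$. The learner finds out which policies it was competing with only at the end. Nevertheless, the bound of \cite{RS16} involves only the complexity of the realized class. It is $O(n^{3/4})$ for a bounded number of policies and actions, however large the union of all possible classes may be.

Later work has concentrated on fixed classes. The oracle-efficient rate was improved to $n^{2/3}$ in \cite{SLKS16,BHSS23}, and to nearly $n^{1/2}$, for cost functions fixed in advance, in \cite{BH26}. For fixed classes, unlabeled data also turned out to be dispensable. EXP4 \cite{ACFS02} uses none, and neither do the oracle-efficient methods of \cite{WSS24,BuH26}. This leaves the question of what is needed for \eqref{eq:regret}. One would like to store a few playouts and reuse them. As observed in \cite[Appendix D.6]{HHSY22} for a related method, reuse breaks the analysis, because the adversary can learn about the stored samples from the learner's actions. We know of no published lower bound showing that this obstacle is real for \eqref{eq:regret}.

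We show that it is real, and we find the whole trade-off between regret and the number $m$ of unlabeled contexts. For a bounded number of policies and actions, and up to logarithmic factors, it is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
unlabeled contexts & $m\le n$ & $n\le m\le n^{3/2}$ & $n^{3/2}\le m\le n^{5/3}$ & $m\ge n^{5/3}$\\ \hline
minimax regret & $n$ & $n^{3/2}/m^{1/2}$ & $n^3/m^{3/2}$ & $n^{1/2}$
\end{tabular}
\end{center}
In particular, no algorithm matches the $n^{3/4}$ guarantee of BISTRO with much fewer than $n^{3/2}$ unlabeled contexts. In the other direction, $n^{5/3}$ contexts already give the optimal rate $n^{1/2}$. Our results concern information rather than computation: the algorithm enumerates the policies in each playout and is not oracle-efficient.

Reusing a sample against an adaptive opponent is the subject of adaptive data analysis \cite{DFHPRR15,HU14,SU15}, and ideas from that area have been used to protect the random seeds of streaming algorithms \cite{HKMMS20}. The general results do not give the rates above. For instance, the bound of Blanc \cite{Blanc23}, applied to $k$ stored playouts, allows a bias of order $\sqrt{dn}/k$ per round. Summed over the rounds, this falls to $\sqrt{dn}$ only when $k$ is of order $n$, which again means $m$ of order $n^2$. Our proofs rest on three ideas.
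\begin{itemize}
\item For the lower bound, rare contexts carry descriptions of policies. The adversary works out which of these the learner holds and makes them useless, while the others remain useful to the benchmark. The tracing mechanism is that of interactive fingerprinting codes \cite{Tardos08,SU15}, with uniform biases as in \cite{BSU17}. We arrange the costs so that the learner's expected gain is itself controlled by the tracing scores.
\item For the upper bound, we draw new contexts only for the near future and reuse stored sequences for the rest. The actions then reveal little about any one stored sequence, by the leave-one-out argument of \cite{FS18,Blanc23}.
\item The step that produces the exponent $5/3$ limits the damage from what is revealed. We pair every stored sequence with a common fallback strategy that restarts frequently. An unseen sequence can hardly beat the fallback, even if the adversary knows all the stored data. The performance of nearly all sequences is thereby confined to a short interval.
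\end{itemize}

\section{Notation}

We write $[d]=\{1,\ldots,d\}$, $a_{1:t}=(a_1,\ldots,a_t)$, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The all-ones vector is $\mathbf 1$, and $\ind{\cdot}$ is an indicator. Logarithms are natural. The symbols $\KL$, $\chi^2$ and $I(\cdot\,;\cdot)$ denote relative entropy, chi-squared divergence and mutual information. The letters $c_0$ and $C$ stand for positive absolute constants whose values may change, and $\gtrsim$ hides such a constant. All maps are assumed measurable. Throughout,
\[
L=\log(nN).
\]

\section{Setup}\label{sec:setup}

A \emph{data-dependent class of size $N$} assigns to every $x_{1:n}\in\X^n$ a nonempty set $\F[x_{1:n}]$ of at most $N$ policies $\X\to[d]$. The learner knows this assignment, but not $P_x$. It holds a private \emph{pool} of $m$ independent draws from $P_x$.

On round $t$, a new context $x_t\sim P_x$ is revealed. Nature chooses $c_t\in[0,1]^d$ as a function of $x_{1:t}$ and $\pred_{1:t-1}$. The learner, who may randomize, chooses $\pred_t$ and observes $c_t(\pred_t)$. Allowing Nature to randomize would change nothing, since its coins can be fixed.

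\begin{definition}
The minimax regret is
\[
\Val(n,m,N,d)=\sup_{\X,\F}\ \inf_{\text{learner}}\ \sup_{P_x,\ \text{Nature}}\En[\Reg],
\]
where $\F$ ranges over data-dependent classes of size $N$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $n,d,N\ge2$, $m\ge1$ and $\log N\le n^{1/3}$. Put
\[
\Psi=\min\left\{n,\ \sqrt{nL}\left(1+\min\left\{\frac{n}{m^{1/2}},\ \frac{n^{5/2}}{m^{3/2}}\right\}\right)\right\}.
\]
Then $c_0\Psi/\log n\le\Val(n,m,N,d)\le Cd^{3/2}\,\Psi$.
\end{theorem}

The next two sections present the two halves of this result.

\section{A Class That Requires a Large Pool}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, and let $J,S$ be positive integers with
\begin{equation}\label{eq:JS}
JS\le\min\{m/n,\ 10^{-8}n^2/m\}.
\end{equation}
There is a data-dependent class of size $1+n^{S-1}$ on a finite set $\X$ such that, for every learner, some $P_x$ and some strategy of Nature give
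\[
\En[\Reg]\ge c_0\,\frac{n^2}{m}\,S\sqrt{\frac{J}{\log n}}.
\]
For $S=1$, the class has at most two policies and does not depend on the order of $x_{1:n}$.
\end{theorem}

We describe the construction here and analyze it in Section~\ref{sec:proofs}. The class is fixed, while $P_x$ and Nature's strategy are drawn at random.

\paragraph{Contexts}
There are $M$ \emph{ordinary} contexts $1,\ldots,M$, where $M$ is very large. There are also $U=JS$ \emph{keys}, divided into teams $\cT_1,\ldots,\cT_J$ of size $S$. For every $i\in[M]$, $j\in[J]$ and $A\subseteq\cT_j$, draw an independent bias $\theta_{j,A}(i)$ uniformly from $[-1,1]$. Given the biases, draw independent signs $\sigma_{u,A}(i)\in\{\pm1\}$ with mean $\theta_{j,A}(i)$, one for each $u\in A$.

As a context, key $u$ consists of its name and its table of signs $(\sigma_{u,A}(i))_{A\ni u,\,i\in[M]}$. The set $\X$ consists of $[M]$ and all possible pairs of a name and a table. The distribution $P_x$ gives mass $1/(4m)$ to each of the $U$ keys and spreads the rest uniformly over $[M]$.

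\paragraph{Policies}
The class always contains the constant policy $f_0\equiv2$. Suppose that exactly one of $x_1,\ldots,x_n$ is a key, say $u\in\cT_j$. Then the class also contains one policy for each chain $\cT_j=A_1\supseteq\cdots\supseteq A_n\ni u$. This policy plays action $1$ on an ordinary context $i$ if $\sigma_{u,A_t}(i)=1$, where $t$ is the first round with $x_t=i$ (and $t=1$ if there is none). In all other cases it plays action $2$. There are $n^{S-1}$ chains. For $S=1$ there is one, and the policy simply reads the table of $u$.

\paragraph{Costs}
Set
\[
T=\lfloor n/2\rfloor,\qquad \tau=n\sqrt{U/m},\qquad \kappa=1+\sqrt{6J\log n}.
\]
Round $t$ is \emph{live} if $t\le T$ and $x_t$ is an ordinary context that has not occurred on an earlier round. All costs equal $1/2$, except that of action $1$ on live rounds. Nature keeps a set $A_{j,t}\subseteq\cT_j$ of \emph{active} keys in each team, starting with the whole team. On a live round write $\theta_{j,t}=\theta_{j,A_{j,t}}(x_t)$, and $\sigma_{u,t}=\sigma_{u,A_{j,t}}(x_t)$ for $u\in A_{j,t}$. Nature sets
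\[
Z_t=\sum_{j=1}^J\theta_{j,t}-\frac16,\qquad c_t(1)=\frac12-\frac12\,\mathrm{clip}_{[-1,1]}(Z_t/\kappa).
\]
Each key has a score, initially zero. Whenever the learner plays action $1$ on a live round, Nature adds $\sigma_{u,t}-\theta_{j,t}$ to the score of each active key $u\in\cT_j$, for all $j$. A key whose score exceeds $\tau$ is deactivated for good.

The parameters are chosen for the following reason. Measured in units of $Z_t$, a learner can extract a gain of about $\tau$ from each key before losing it, so about $U\tau$ in total. With probability about $Un/m$, a key that the learner has never seen arrives late and gives the benchmark a gain of order $n$. The benchmark thus gains about $Un^2/m=\tau^2$ on average, and \eqref{eq:JS} makes this much larger than $U\tau$.

\section{The PANTRY Algorithm}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $n,d,N\ge2$ and $m\ge1$. For every data-dependent class of size $N$, there is a learner with a pool of size $m$ such that, for every $P_x$ and every strategy of Nature,
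\[
\En[\Reg]\le C\sqrt{dnL}\left(1+\min\left\{\frac{d^{1/2}\,n}{m^{1/2}},\ \frac{d\,n^{5/2}}{m^{3/2}}\right\}\right).
\]
\end{theorem}

The parameters of the algorithm are
\begin{gather*}
k=\min\left\{\left\lfloor\frac m{12n}\right\rfloor,\ dn\right\},\qquad b=\left\lfloor\frac kd\right\rfloor,\qquad \ell=\left\lceil\frac nb\right\rceil,\\
\alpha=\min\left\{1,\frac{dn}{k^2}\right\},\qquad \eta=\sqrt{\frac{L(1+\alpha\ell)}{dn}}.
\end{gather*}
We assume $d\le n$, $k\ge d$ and $d\eta\le1$. Otherwise the bound of the theorem exceeds $n$ and any learner satisfies it.

Split the rounds into $\ell$ consecutive blocks $B_i=\{t_{i-1}+1,\ldots,t_i\}$ of length at most $b$. Take $2k$ sequences of length $n$ from the pool: the \emph{seeds} $z^1,\ldots,z^k$ and the \emph{scouts} $w^1,\ldots,w^k$. We regard each class as a list of exactly $N$ policies, repeating some if necessary. For $z\in\X^n$ put
\[
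\F_i(z)=\F[x_{1:t_i},z_{t_i+1:n}],
\]
and let $\F_i'$ be the concatenation of the lists $\F_i(w^1),\ldots,\F_i(w^k)$.

On each round the algorithm forms a nonnegative unbiased estimate $\tilde c_t$ of $c_t$ by geometric resampling \cite{NB13}. In the spirit of implicit exploration \cite{Neu15}, we turn it into two vectors of multiplicative returns,
\[
r_t(a)=\frac1{1+\eta\tilde c_t(a)},\qquad r_t'(a)=\frac1{2-r_t(a)},\qquad\text{so that}\quad 0<r_t(a)\le r'_t(a)\le1.
\]
We abbreviate $r_t(f(x_t))$ to $r_t(f)$, and likewise for other vectors. Starting from $W_0(z)=W_0'=1$, define for $t\in B_i$
\begin{equation}\label{eq:wealth}
W_t(z)=W_{t_{i-1}}(z)\,\frac{\sum_{f\in\F_i(z)}\prod_{s\le t}r_s(f)}{\sum_{f\in\F_i(z)}\prod_{s\le t_{i-1}}r_s(f)},\qquad
W'_t=\frac{W'_{t_{i-1}}}{kN}\sum_{f\in\F'_i}\ \prod_{s=t_{i-1}+1}^{t}r'_s(f).
\end{equation}
Here $W_t(z)$ is the wealth of exponential weights run with playout $z$. The quantity $W_t'$ is the wealth of the fallback, which restarts in every block on the policies found by the scouts.

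Let $p_t(z)$ be the law of $f(x_t)$ when $f\in\F_i(z)$ is drawn with weight $\prod_{s<t}r_s(f)$. Let $p'_t$ be the law of $f(x_t)$ when $f\in\F'_i$ is drawn with weight $\prod_{t_{i-1}<s<t}r'_s(f)$. Then $W_t(z)=W_{t-1}(z)\,p_t(z)^\tr r_t$ and $W'_t=W'_{t-1}\,(p'_t)^\tr r'_t$. We pair each sequence $z$ with the fallback and define
\begin{gather*}
\pi_t(z)=\frac{W_{t-1}(z)\,p_t(z)+W'_{t-1}\,p'_t}{W_{t-1}(z)+W'_{t-1}},\qquad
Y_t(z)=\frac{W_t(z)+W'_t}{2}\,\exp\Big(\eta\sum_{s\le t}c_s(\pred_s)\Big),\\
\omega_t(z)=1+\frac{3Y_{t-1}(z)}{1+Y_{t-1}(z)}.
\end{gather*}
Thus $\pi_t(z)$ is the advice of the pair, and $Y_t(z)$ measures its lead over the learner. The weight $\omega_t(z)\in[1,4]$ favors the seeds that are ahead, but never lets one of them dominate.

These quantities depend on the contexts $x_{t+1:t_i}$ in the rest of the current block. Algorithm~\ref{alg} simulates those contexts with new draws. A \emph{trial} on round $t\in B_i$ does exactly one of the following.
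\begin{itemize}
\item With probability $d\eta/5$, it outputs a uniformly random action.
\item With probability $4/5$, it picks $j\in[k]$ uniformly and computes $\omega_t(z^j)$ and $\pi_t(z^j)$ with unused pool contexts in place of $x_{t+1:t_i}$. With probability $\omega_t(z^j)/4$ it then outputs an action drawn from $\pi_t(z^j)$, and otherwise it outputs nothing.
\item With the remaining probability, it outputs nothing.
\end{itemize}

\begin{algorithm}[ht]
\caption{PANTRY: \textbf{P}layouts \textbf{AN}d \textbf{T}heir \textbf{R}ec\textbf{Y}cling}\label{alg}
\begin{algorithmic}[1]
\STATE Take the seeds $z^{1:k}$ and the scouts $w^{1:k}$ from the pool.
\FOR{$t=1,\ldots,n$}
\STATE Observe $x_t$. Run trials until one outputs an action, and call this action $\pred_t$.
\STATE Run further trials until $\pred_t$ is output again. Let $K_t$ be the number of actions output by these further trials.
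\STATE Play $\pred_t$, observe $c_t(\pred_t)$, and set $\tilde c_t(a)=K_t\,c_t(\pred_t)\,\ind{a=\pred_t}$.
\ENDFOR
\end{algorithmic}
If more than $10dn$ trials are called for in total, play arbitrarily from then on.
\end{algorithm}

The algorithm uses at most $2kn+10dnb\le12kn\le m$ unlabeled contexts.

The analysis, given in Appendix~\ref{app:upper}, compares a seed with an independent sequence. Given the history, their laws are at squared Hellinger distance $O(\alpha)$ on average. Because of the fallback, their values of $\log Y_n$ lie essentially in a common interval of length $O(\ell L)$. The price of reuse is the product $\alpha\ell L$. For fixed $d$ and $k\ge\sqrt n$ this is of order $(n/k^2)(n/k)L$, which falls to $L$ at $k=n^{2/3}$.

The interval is short because of the next lemma. It says that an unseen class is rarely much better than the best of $k$ sampled classes, even on costs chosen with knowledge of the samples. The proof uses Gaussian smoothing, as in PAC-Bayesian margin bounds \cite{LS02}.

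\begin{lemma}\label{lem:scouts}
Let $d\ge2$, and let $\cM_0,\ldots,\cM_k$ be i.i.d.\ random nonempty subsets of $[d]^b$ of size at most $N$. For $\nu\in\mathbb R^{d\times b}$ put $V_j(\nu)=\min_{a_{1:b}\in\cM_j}\sum_{t}\nu_t(a_t)$. Let $\mu\in[0,\eta]^{d\times b}$ be random, with $(\mu,\cM_{1:k})$ independent of $\cM_0$. Then for all $v>0$,
\[
\Pb\Big(\min_{j\in[k]}V_j(\mu)-V_0(\mu)>v\Big)\le\frac{9\eta^2db^2\lambda}{kv^2},\qquad\text{where }\lambda=\log\big(2Nk(k+1)\big).
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:scouts}}]
We may assume $v\le\eta b$, since the event is otherwise empty. Obtain $\mu'$ by adding independent Gaussian noise of variance $\varsigma^2=v^2/(8b\lambda)$ to each entry of $\mu$. The noise summed along a given action sequence exceeds $v/2$ in absolute value with probability at most $2e^{-\lambda}$. With probability at least $1-1/k$, this happens for no sequence in $\cM_0\cup\cdots\cup\cM_k$. The probability in the lemma is therefore at most $1/k+\En\,h(\mu',\cM_{1:k})$, where
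\[
h(\nu,\cM_{1:k})=\Pb\Big(V_0(\nu)<\min_{j\in[k]}V_j(\nu)\ \Big|\ \cM_{1:k}\Big).
\]
For fixed $\nu$, we have $h=\min_{j\in[k]}F(V_j(\nu))$ with $F(y)=\Pb(V_0(\nu)<y)$. The variables $F(V_j(\nu))$ are independent, and each is stochastically dominated by a uniform variable on $[0,1]$. Hence $\Pb(h>y)\le e^{-ky}$ and $\En\, e^{kh/2}\le2$. The Donsker--Varadhan inequality, applied to the joint law of $(\mu',\cM_{1:k})$ and the product of its marginals, gives
\[
\frac k2\,\En\,h(\mu',\cM_{1:k})\le I(\mu';\cM_{1:k})+\log2\le\frac{\eta^2db}{2\varsigma^2}+\log2=\frac{4\eta^2db^2\lambda}{v^2}+\log2.
\]
The second step uses $I(\mu';\cM_{1:k})\le I(\mu';\mu)\le\En\|\mu\|_2^2/(2\varsigma^2)$. To finish, note that $1+2\log2\le d\lambda\le\eta^2db^2\lambda/v^2$.
\end{proof}

\section{Extensions}

\subsection{Disclosed playouts}

BISTRO discards each playout after one round, so it has no need to keep old playouts secret. PANTRY does rely on secrecy, and this is unavoidable. Suppose that the learner reads its pool one context at a time, and that the contexts read up to the end of a round are shown to Nature before the next round. Let $\Val^{\mathrm{disc}}$ be the minimax regret in this model.

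\begin{theorem}\label{thm:disclosed}
Under the assumptions of Theorem~\ref{thm:main}, put $\Psi'=\min\{n,\sqrt{nL}\,(1+n/\sqrt m)\}$. Then
\[
c_0\Psi'/\log n\le\Val^{\mathrm{disc}}(n,m,N,d)\le Cd\,\Psi'.
\]
\end{theorem}

In this model, square-root regret requires $n^2$ unlabeled contexts up to logarithmic factors. Secrecy makes no difference to the rate for $m\le n^{3/2}$, and it accounts for the entire saving from $n^2$ to $n^{5/3}$. The proof is in Appendix~\ref{app:disclosed}.

\subsection{Infinite classes}

PANTRY evaluates the policies of a class only on the contexts that define that class. In the upper bounds, $N$ may therefore be replaced by the largest number of distinct sequences $(f(x_1),\ldots,f(x_n))$ with $f\in\F[x_{1:n}]$. For example, suppose that $d=2$ and that every $\F[x_{1:n}]$ has VC dimension at most $D\ge1$. Sauer's lemma gives $N\le(n+1)^D$, so $n^{5/3}$ unlabeled contexts suffice for regret $O(\sqrt{nD\log n})$.

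\section{Open Problems and Future Directions}

The first question is whether the trade-off of Theorem~\ref{thm:main} can be attained with only an optimization oracle for the class. Our analysis uses the multiplicative form of exponential weights in an essential way.

We have not determined the dependence on $d$. Geometric resampling takes about $d$ playouts per round, which shortens the blocks by a factor of $d$ and may be wasteful.

The hard class for $S=1$ ignores the order of the contexts, but those for $S>1$ do not. For order-invariant classes the threshold $n^{5/3}$ is thus correct when $N$ is bounded, while the dependence on $N$ is open. It would also be useful to know which natural constraints, such as the pairwise constraints of \cite{RS16}, can be handled with a much smaller pool.

\section{Proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We bound the regret averaged over the biases and signs; some realization of them is then at least as bad. The \emph{label} of a draw from $P_x$ is its index in $[M]$, or its name if it is a key. The labels of the pool and of $x_{1:n}$ are independent of the biases and signs. Condition \eqref{eq:JS} implies $J\le n$ and $1\le U\le10^{-4}\tau$. Below, $o(1)$ denotes a term that vanishes as $M\to\infty$, uniformly over learners.

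\paragraph{Averaging over ordinary contexts}
Let $\Theta(i)$ collect all biases and signs at $i\in[M]$. Suppose that a function $h$, from a fixed finite family of bounded functions, is selected using the biases, the signs, and the history before round $t$. If $x_t$ is ordinary, it is uniform on $[M]$ and independent of these data. The conditional mean of $h(\Theta(x_t))$ is then $M^{-1}\sum_ih(\Theta(i))$. By the law of large numbers, these averages converge in $L_1$ to their expectations, simultaneously over the family. Also, an ordinary context repeats with probability at most $n^2/M$.

Up to $o(1)$, we may therefore compute the mean of $h(\Theta(x_t))$ as if $x_t$ were new and $\Theta(x_t)$ were independent of the choice of $h$. This remains true conditionally on any event that concerns only which draws are keys and what their names are.

We apply this first to the clipping. For fixed active sets, Hoeffding's inequality gives $\En(|Z_t|-\kappa)_+\le2J/n^3\le2/n^2$. Define
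\[
I_t=\ind{t\text{ is live},\ \pred_t=1},\qquad G=\sum_{t\text{ live}}I_tZ_t,\qquad G(f)=\sum_{t\text{ live}}\ind{f(x_t)=1}Z_t.
\]
Then, for any random choice of $f\in\F[x_{1:n}]$,
\begin{equation}\label{eq:unclip}
2\kappa\,\En[\Reg]\ge\En\,G(f)-\En\,G-1-o(1).
\end{equation}

\paragraph{The learner's gain}
Fix $t$. Condition on all labels, the learner's coins, all signs, and all biases except those at $x_t$. If round $t$ is live, these data determine $I_t$ and $A=A_{j,t}$. By Laplace's rule of succession, the conditional mean of $\theta_{j,t}$ is $\bar\theta=\sum_{u\in A}\sigma_{u,t}/(|A|+2)$. The conditional mean of $\sum_{u\in A}(\sigma_{u,t}-\theta_{j,t})$ is therefore $2\bar\theta$. Multiply by $I_t$ and sum over $j$ and $t$. With $Q=\sum_tI_t$, we get
\begin{equation}\label{eq:gain}
\En\,G=\frac12\sum_u\En[\score(u)]-\frac16\,\En\,Q,
\end{equation}
where $\score(u)$ is the final score of $u$. No score ever exceeds $\tau+2$, so
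\begin{equation}\label{eq:gain2}
\En\,G\le U\tau-\frac16\,\En\,Q\le10^{-4}\tau^2-\frac16\,\En\,Q.
\end{equation}

\paragraph{Unseen keys stay active}
Let $E_u'$ be the event that $u$ is not in the pool and $x_{1:T}$ contains no key. Let $E''_u$ be the event that exactly one of $x_{T+1},\ldots,x_n$ is a key and that this key is $u$. The events $E_u=E'_u\cap E''_u$ are disjoint for different $u$. Since $U\le m/n$, the union bound gives
\[
\Pb(E'_u)\ge1-\frac14-\frac18=\frac58,\qquad \Pb(E''_u)\ge\frac n2\cdot\frac1{4m}\cdot\frac78,\qquad\text{and so}\quad\Pb(E_u)\ge\frac n{16m}.
\]
The event $E''_u$ is independent of the pool and of the first $T$ rounds. Hence $\En[Q\mid E_u]=\En[Q\mid E'_u]\le2\,\En\,Q$.

On $E_u$, condition on the labels, the learner's coins, all biases, and the signs of all other keys. Reveal the signs of $u$ at $x_1,x_2,\ldots,x_T$ in turn. The learner does not see $u$ during these rounds. So on a live round $t$, both $I_t$ and the active sets are determined before the signs of $u$ at $x_t$ are revealed. The score of $u$ is thus a martingale whose $t$-th increment has conditional variance at most $I_t$. By Chebyshev's inequality,
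\begin{equation}\label{eq:innocent}
\delta_u:=\Pb(u\text{ is deactivated}\mid E_u)\le\frac{2\,\En\,Q}{\tau^2}.
\end{equation}

\paragraph{The benchmark's gain}
On $E_u$, with $u\in\cT_j$, consider the chain that equals $A_{j,t}$ as long as $u$ is active and stays constant afterwards. Let $f_u\in\F[x_{1:n}]$ be its policy. We compute its gain by averaging over ordinary contexts. If $u$ is active on round $t\le T$, the other teams contribute zero on average, and the mean gain on that round is
\[
\En\left[\frac{1+\theta}2\Big(\theta-\frac16\Big)\right]=\frac1{12},\qquad\theta\text{ uniform on }[-1,1].
\]
If $u$ is not active, the policy reads a sign independent of $Z_t$, and the mean gain is $-1/12$. Therefore
\begin{equation}\label{eq:bench}
\En[G(f_u)\mid E_u]\ge\frac T{12}(1-2\delta_u)-o(1).
\end{equation}

\paragraph{Conclusion}
Suppose first that $\En\,Q\le\tau^2/8$, so that $\delta_u\le1/4$ by \eqref{eq:innocent}. Take $f=f_u$ on $E_u$, and $f=f_0$ if no $E_u$ occurs. Since $G(f_0)=0$ and $T\ge n/3$,
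\[
\En\,G(f)\ge U\cdot\frac n{16m}\cdot\frac n{72}-o(1)=\frac{\tau^2}{1152}-o(1).
\]
If instead $\En\,Q>\tau^2/8$, take $f=f_0$ and use $\En\,Q/6>\tau^2/48$. In both cases \eqref{eq:unclip} and \eqref{eq:gain2} give, for large $M$,
\[
2\kappa\,\En[\Reg]\ge\frac{\tau^2}{1152}-10^{-4}\tau^2-2\ge\frac{\tau^2}{2000},
\]
because $\tau\ge10^4$. The theorem follows from $\tau^2=JSn^2/m$ and $\kappa\le4\sqrt{J\log n}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The upper bound follows from Theorem~\ref{thm:upper} and $\Reg\le n$.

For the lower bound, we first recall a standard example. Take $\lfloor\log_2N\rfloor\le n$ equally likely contexts and all maps from them to $\{1,2\}$. Let the costs of action $1$ be independent fair coins, and let all other costs be $1/2$. Every learner has expected cost $n/2$. Khintchine's inequality, applied to each context, gives
\begin{equation}\label{eq:classical}
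\Val\gtrsim\sqrt{n\log N}\gtrsim\sqrt{nL/\log n}.
\end{equation}
This proves the claim if $m\ge n^{5/3}$, or if $n$ is bounded by an absolute constant. Since $\Val$ is nonincreasing in $m$ and $\Psi=n$ for $m\le n$, we may assume that $n\le m\le n^{5/3}$ and that $n$ is large.

Put $\bar U=\min\{m/n,\ n^2/m\}$. In view of \eqref{eq:classical}, it suffices to show that
\begin{equation}\label{eq:goal}
\Val\gtrsim\frac1{\log n}\min\Big\{n,\ \frac{n^2}m\sqrt{\bar UL}\Big\}.
\end{equation}
Let $U_0$ be the integer part of the right side of \eqref{eq:JS}. Then $U_0\ge1$ and $U_0\gtrsim\bar U$. Let $S_0=1+\lfloor\log(N-1)/\log n\rfloor$, so that $1+n^{S_0-1}\le N$ and $S_0\gtrsim L/\log n$.

If $S_0\le U_0$, apply Theorem~\ref{thm:lower} with $S=S_0$ and $J=\lfloor U_0/S_0\rfloor$. Then $S\sqrt J\ge\sqrt{S_0U_0/2}$, and \eqref{eq:goal} follows. If $S_0>U_0$, apply it with $S=U_0$ and $J=1$ to get $\Val\gtrsim\bar Un^2/(m\sqrt{\log n})$. For $m\le n^{3/2}$ we have $\bar Un^2/m=n$. For $m>n^{3/2}$ we have $\bar U\ge n^{1/3}\gtrsim L$. In either case \eqref{eq:goal} holds.
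\end{proof}

\begin{thebibliography}{99}

\bibitem{ACFS02} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem{BH26} K. Banihashem and M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.

\bibitem{BHSS23} K. Banihashem, M. Hajiaghayi, S. Shin, and M. Springer. An improved relaxation for oracle-efficient adversarial contextual bandits. In \emph{NeurIPS}, 2023.

\bibitem{Blanc23} G. Blanc. Subsampling suffices for adaptive data analysis. In \emph{STOC}, 2023. arXiv:2302.08661.

\bibitem{BSU17} M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. In \emph{SODA}, 2017.

\bibitem{BuH26} G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

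\bibitem{DFHPRR15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

\bibitem{FS18} V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. In \emph{COLT}, 2018.

\bibitem{FKQR21} D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem{HHSY22} N. Haghtalab, Y. Han, A. Shetty, and K. Yang. Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549, 2022.

\bibitem{HU14} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.

\bibitem{HKMMS20} A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. In \emph{NeurIPS}, 2020.

\bibitem{LS02} J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In \emph{NIPS}, 2002.

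\bibitem{Neu15} G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In \emph{NIPS}, 2015.

\bibitem{NB13} G. Neu and G. Bart\'ok. An efficient algorithm for learning with semi-bandit feedback. In \emph{ALT}, 2013.

\bibitem{RS15} A. Rakhlin and K. Sridharan. Hierarchies of relaxations for online prediction problems with evolving constraints. In \emph{COLT}, 2015.

\bibitem{RS16} A. Rakhlin and K. Sridharan. BISTRO: An efficient relaxation-based method for contextual bandits. In \emph{ICML}, 2016.

\bibitem{SU15} T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.

\bibitem{SLKS16} V. Syrgkanis, H. Luo, A. Krishnamurthy, and R. Schapire. Improved regret bounds for oracle-based adversarial contextual bandits. In \emph{NIPS}, 2016.

\bibitem{Tardos08} G. Tardos. Optimal probabilistic fingerprint codes. \emph{Journal of the ACM}, 55(2), 2008.

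\bibitem{WSS24} C. Wu, J. Sima, and W. Szpankowski. Oracle-efficient hybrid online learning with unknown distribution. In \emph{COLT}, 2024.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We analyze the algorithm with no limit on the number of trials, and account for the limit at the end. Let $z^0\sim P_x^n$ be independent of everything else. Define the record
\[
H_t=\big(x_{1:n},\ w^{1:k},\ (\pred_s,K_s)_{s\le t}\big),\qquad H=H_n,
\]
and let $\En_t$ denote expectation given $H_{t-1}$ and $z^0,\ldots,z^k$. The record contains all the contexts, but no seeds. For each fixed $z$, the record $H_{t-1}$ determines $c_t$, $\omega_t(z)$ and $\pi_t(z)$.

Let $v_t(z)\in\mathbb R^d$ be the average of $\omega_t(z)\pi_t(z)$ when $x_{t+1:t_i}$ is replaced by independent draws from $P_x$. Then $\|v_t(z)\|_1\in[1,4]$. Put $\bar v_t=\frac1k\sum_{j=1}^kv_t(z^j)$. A trial outputs action $a$ with probability $(\eta+\bar v_t(a))/5$. Under $\En_t$, therefore, $\pred_t$ has law
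\begin{equation}\label{eq:q}
q_t=\frac{\eta\mathbf1+\bar v_t}{\Omega_t},\qquad\Omega_t=d\eta+\|\bar v_t\|_1\in[1,5],
\end{equation}
and given $\pred_t$, the count $K_t$ is geometric with mean $1/q_t(\pred_t)$. It follows that
\begin{equation}\label{eq:moments}
\En_t\,\tilde c_t(a)=c_t(a),\qquad\En_t\,\tilde c_t(a)^2\le2/q_t(a).
\end{equation}
Finally, write
\[
R(z)=\log Y_n(z)=\rho+g(z),\qquad\rho=\log\frac{W'_n}2+\eta\sum_{t=1}^nc_t(\pred_t),\qquad g(z)=\log\Big(1+\frac{W_n(z)}{W'_n}\Big)\ge0.
\]
Both $\rho$ and the function $g$ are determined by $H$.

\paragraph{An independent sequence competes with the benchmark}
By \eqref{eq:wealth}, $\log W_n(z^0)$ is a sum over blocks. Its $i$-th term is a function of $(x_{1:t_i},r_{1:t_i})$ and $z^0_{t_i+1:n}$. The real future $x_{t_i+1:n}$ has the same law as $z^0_{t_i+1:n}$, and both are independent of $(x_{1:t_i},r_{1:t_i})$. In expectation we may thus replace $\F_i(z^0)$ by $\F[x_{1:n}]$ in each term. The sum then telescopes:
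\[
\En\log W_n(z^0)=\En\log\Big(\frac1N\sum_{f\in\F[x_{1:n}]}\prod_{t=1}^nr_t(f)\Big)\ge\En\max_{f\in\F[x_{1:n}]}\sum_{t=1}^n\log r_t(f)-\log N.
\]
By \eqref{eq:moments}, $\En_t[1/r_t(a)]=1+\eta c_t(a)\le e^{\eta c_t(a)}$. The list $\F[x_{1:n}]$ is determined by $H_0$, so for each of its members $\prod_te^{-\eta c_t(f)}/r_t(f)$ has mean at most one. Jensen's inequality gives $\En\max_f\sum_t(-\log r_t(f)-\eta c_t(f))\le\log N$. Since $R(z)\ge\log(W_n(z)/2)+\eta\sum_tc_t(\pred_t)$, we conclude that
\begin{equation}\label{eq:ghost}
\eta\,\En[\Reg]\le\En\,R(z^0)+2\log N+\log2.
\end{equation}

\paragraph{The learner competes with the seeds}
The function $\varphi(y)=\log y+3\log(1+y)$ is concave, and $\omega_t(z)=y\varphi'(y)$ at $y=Y_{t-1}(z)$. Since $r_t\le r'_t$, we have $Y_t(z)\le Y_{t-1}(z)\,e^{\eta c_t(\pred_t)}\,\pi_t(z)^\tr r'_t$. Dropping the argument $z$, and using $\pi_t^\tr r'_t\le1$ and $\eta\le1$,
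\[
\varphi(Y_t)-\varphi(Y_{t-1})\le\omega_t\big(e^{\eta c_t(\pred_t)}\pi_t^\tr r'_t-1\big)\le\omega_t\big(\eta c_t(\pred_t)+\eta^2+\pi_t^\tr r'_t-1\big).
\]
With $y=\eta\tilde c_t(a)$ we have $r'_t(a)=1-y/(1+2y)\le1-y+2y^2$. By \eqref{eq:moments}, the $\En_t$-mean of the right side is at most $\omega_t\pi_t^\tr\zeta_t$, where
\[
\zeta_t(a)=\eta\big(q_t^\tr c_t-c_t(a)\big)+\eta^2+4\eta^2/q_t(a).
\]
The vector $\zeta_t$ is a function of $x_{1:t}$, the stored sequences and the earlier rounds, and $x_{t+1:t_i}$ is independent of these. Hence $\En[\omega_t(z^j)\pi_t(z^j)^\tr\zeta_t]=\En[v_t(z^j)^\tr\zeta_t]$. Since $\bar v_t=\Omega_tq_t-\eta\mathbf1$ by \eqref{eq:q},
\[
\bar v_t^\tr\zeta_t\le\eta^2\sum_a\big(c_t(a)-q_t^\tr c_t\big)+4\eta^2+20\eta^2d\le23\eta^2d.
\]
Summing over $t$ and using $Y_0=1$, we obtain
\begin{equation}\label{eq:seeds}
\frac1k\sum_{j=1}^k\En\,\varphi(Y_n(z^j))\le3\log2+23\eta^2dn.
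\end{equation}

\paragraph{An independent sequence barely beats the fallback}
Put $\Delta=8\ell L$. We claim that
\begin{equation}\label{eq:range}
\En\big(g(z^0)-\Delta\big)_+\le2+54\eta^2dn.
\end{equation}
Let $\mu_t(a)=1-\En_t\,r_t(a)$. This lies in $[0,\eta]$ and does not depend on $z^0$. The two returns were chosen so that
\[
\En_t\,r_t(a)=1-\mu_t(a)\le e^{-\mu_t(a)},\qquad\En_t[1/r'_t(a)]=1+\mu_t(a)\le e^{\mu_t(a)}.
\]
The lists $\F_i(z^0)$ and $\F'_i$ are determined by $H_0$ and $z^0$. Therefore the sums
\[
\xi_i=\sum_{f\in\F_i(z^0)}\ \prod_{t\in B_i}r_t(f)\,e^{\mu_t(f)},\qquad\xi'_i=\sum_{f\in\F'_i}\ \prod_{t\in B_i}\frac{e^{-\mu_t(f)}}{r'_t(f)}
\]
satisfy $\En\,\xi_i\le N$ and $\En\,\xi'_i\le kN$. Let $\gamma_i$ and $\gamma'_i$ be the minima of $\sum_{t\in B_i}\mu_t(f)$ over $\F_i(z^0)$ and $\F'_i$, respectively. By \eqref{eq:wealth},
\[
\frac{W_{t_i}(z^0)}{W_{t_{i-1}}(z^0)}\le\max_{f\in\F_i(z^0)}\prod_{t\in B_i}r_t(f)\le\xi_ie^{-\gamma_i},\qquad
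\frac{W'_{t_i}}{W'_{t_{i-1}}}\ge\frac{e^{-\gamma'_i}}{kN\xi'_i}.
\]
Thus $\log(W_t(z^0)/W'_t)$ increases over block $i$ by at most
\[
\gamma'_i-\gamma_i+\log(kN)+\log\xi_i+\log\xi'_i\le7L+(\gamma'_i-\gamma_i-L)_++\frac{\xi_i}{nN}+\frac{\xi'_i}{nkN}.
\]
Here we used $k\le n^2$ and the inequality $\log\xi\le\log y+\xi/y$, with $y=nN$ and $y=nkN$. The last two terms have total mean at most $2/n$.

Given $x_{1:t_i}$, the sets of action sequences that $\F_i(z^0),\F_i(w^1),\ldots,\F_i(w^k)$ produce on $B_i$ are i.i.d. The first of them is independent of the others and of $(\mu_t)_{t\in B_i}$, taken jointly. Lemma~\ref{lem:scouts} therefore applies, with $\lambda\le6L$. Integrating its tail bound over $v\ge L$ and using $|B_i|\le k$ gives
\[
\En(\gamma'_i-\gamma_i-L)_+\le\frac{9\eta^2d|B_i|^2\lambda}{kL}\le54\eta^2d|B_i|.
\]
Since $g(z^0)\le\log2+(\log(W_n(z^0)/W'_n))_+$, summing over the blocks proves \eqref{eq:range}.

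\paragraph{The record reveals little about a seed}
We claim that
\begin{equation}\label{eq:info}
I(z^1;H)\le80dn/k^2.
\end{equation}
First, $k\eta\ge1$. Indeed, $\eta^2\ge\alpha\ell/(dn)$, which is at least $1/k^2$ if $\alpha<1$ and at least $1/k$ if $\alpha=1$.

Let $q_t^{-j}$ be the distribution proportional to $k\eta\mathbf1+\sum_{j'\ne j}v_t(z^{j'})$. It is determined by $H_{t-1}$ and the other seeds $z^{-j}$. Since $k\eta\ge1$ and $\|v_t(z^j)\|_1\le4$, we have $q_t^{-j}\ge q_t/5$ in every coordinate. Write $q_t=(1-\beta_j)q_t^{-j}+\beta_j\nu_j$, where $\nu_j=v_t(z^j)/\|v_t(z^j)\|_1$ and $\beta_j=\|v_t(z^j)\|_1/(k\Omega_t)\le4/k$. Then $\sum_j\beta_j\nu_j\le q_t$, and so
\begin{equation}\label{eq:chi}
\sum_{j=1}^k\chi^2(q_t\|q_t^{-j})=\sum_{j=1}^k\beta_j^2\,\chi^2(\nu_j\|q_t^{-j})\le\frac{20}k\sum_{j=1}^k\sum_a\frac{\beta_j\nu_j(a)}{q_t(a)}\le\frac{20d}k.
\end{equation}

Let $\mathsf K(q)$ be the law of a pair consisting of an action $a\sim q$ and a geometric variable of mean $1/q(a)$. Writing $\mathrm{kl}$ for binary relative entropy, direct calculation gives
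\[
\KL(\mathsf K(q)\|\mathsf K(q'))=\KL(q\|q')+\sum_a\mathrm{kl}(q(a),q'(a))\le4\chi^2(q\|q').
\]
For the inequality, a term with $q'(a)\le1/2$ is at most $2(q(a)-q'(a))^2/q'(a)$. There is at most one other term, and it is at most $\KL(q\|q')\le\chi^2(q\|q')$.

The seeds are independent of each other and of $H_0$. By the chain rule,
\[
I(z^j;H)\le I(z^j;H\mid z^{-j})=\sum_{t=1}^nI\big(z^j;(\pred_t,K_t)\mid H_{t-1},z^{-j}\big)\le\sum_{t=1}^n\En\,\KL\big(\mathsf K(q_t)\|\mathsf K(q_t^{-j})\big).
\]
By symmetry, the law of $(z^j,H)$ is the same for all $j\in[k]$. Averaging over $j$ and using \eqref{eq:chi} proves \eqref{eq:info}.

\paragraph{From the seeds to an independent sequence}
We use a multiplicative change of measure, as in \cite{FKQR21}. Fix $H$. Let $P_0=P_x^n$ and $P_1$ be the conditional laws of $z^0$ and $z^1$, and let $h^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. Since $h^2\le\min\{2,\KL(P_1\|P_0)\}$, inequality \eqref{eq:info} gives $\En\,h^2\le80\alpha$.

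Let $\psi(y)=2y_+-y_-/2$. This function is increasing, and $\psi(\log y)\le\varphi(y)/2$. Apply the inequality $y\le2y'+2(\sqrt y-\sqrt{y'})^2$ to the two densities, in both orders. For any function $R_0$ with values in $[-\Delta,\Delta]$, this yields
\begin{equation}\label{eq:change}
\int R_0\,dP_0\le\int\psi(R_0)\,dP_1+2\Delta h^2.
\end{equation}
Let $\rho_0$ be the point of $[-\Delta,0]$ closest to $\rho$, and take $R_0=\rho_0+\min\{g,\Delta\}$. If $\rho>\rho_0$, then $R_0\ge0$, where $\psi$ has slope $2$. If $\rho<\rho_0$, then $R_0\le0$, where $\psi$ has slope $1/2$. In all cases,
\[
\psi(R_0)+\rho-\rho_0\le\psi(R_0+\rho-\rho_0)\le\psi(R)\le\varphi(Y_n)/2.
\]
Now $R=R_0+(\rho-\rho_0)+(g-\Delta)_+$. Combining this with \eqref{eq:change} and averaging over $H$,
\begin{equation}\label{eq:transfer}
\En\,R(z^0)\le\frac12\,\En\,\varphi(Y_n(z^1))+160\alpha\Delta+\En\big(g(z^0)-\Delta\big)_+.
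\end{equation}
By symmetry, $\En\,\varphi(Y_n(z^1))$ equals the left side of \eqref{eq:seeds}.

\paragraph{The limit on trials}
Given everything before the trials of round $t$, their number is a sum of two variables. The first is geometric with success probability at least $1/5$. Given $\pred_t=a$, the second is geometric with success probability at least $\max\{q_t(a),\eta\}/5$. The sum has conditional mean at most $5+5d\le7.5d$, and conditional second moment at most $100+100d/\eta\le200d/\eta$. By Chebyshev's inequality for martingales, more than $10dn$ trials are called for with probability at most $32/(\eta dn)$. On this event, imposing the limit changes the regret by at most $2n$. It therefore adds at most $32/\eta$ to the expected regret.

\paragraph{Regret bound}
Combining \eqref{eq:ghost}, \eqref{eq:seeds}, \eqref{eq:range} and \eqref{eq:transfer} with the cost of the limit,
\[
\En[\Reg]\le66\eta dn+\frac{2L+1280\alpha\ell L+36}{\eta}\le C\sqrt{dnL(1+\alpha\ell)}.
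\]
Since $b\ge k/(2d)$, we have $\alpha\ell\le1+2\min\{dn/k,\ d^2n^2/k^3\}$. Either $k=dn$ or $k\ge m/(24n)$, and the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:disclosed}}\label{app:disclosed}

\paragraph{Upper bound}
Run PANTRY with $\alpha=1$. Let $\En_t$ also condition on the pool contexts read on earlier rounds, so that $c_t$ is again determined by the conditioning. The proofs of \eqref{eq:ghost}, \eqref{eq:seeds} and \eqref{eq:range}, and the bound on the number of trials, never use that the stored sequences are hidden from Nature. They use only that the real future, the sequence $z^0$, and the new draws of the current round are independent of the past. These bounds therefore remain valid.

In place of \eqref{eq:transfer}, note that $\rho\le R(z^j)\le\varphi(Y_n(z^j))$ for every $j$. Hence
\[
R(z^0)\le\frac1k\sum_{j=1}^k\varphi(Y_n(z^j))+\Delta+\big(g(z^0)-\Delta\big)_+.
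\]
This gives $\En[\Reg]\le C\sqrt{dnL(1+\ell)}\le Cd\sqrt{nL}\,(1+n/\sqrt m)$.

\paragraph{Lower bound}
By \eqref{eq:classical} and monotonicity in $m$, we may assume $n\le m\le10^{-4}n^2$. Use the construction of Section~\ref{sec:lower} with any $U=JS\le m/n$, and change the rule for deactivation. Nature now ignores the scores, and deactivates a key as soon as it is disclosed or appears as a context. The proofs of \eqref{eq:unclip}, \eqref{eq:gain} and \eqref{eq:bench}, and the bound on $\Pb(E_u)$, are unchanged.

Until the learner sees key $u$, the play does not depend on the signs of $u$, so the increments of its score have mean zero. There is at most one round on which the learner has seen $u$ and $u$ is still active. Thus $\En[\score(u)]\le2$, and \eqref{eq:gain} gives $\En\,G\le U$. On $E_u$, the key $u$ is never deactivated, so $\delta_u=0$. For large $M$,
\[
2\kappa\,\En[\Reg]\ge\frac{Un^2}{576m}-U-2\ge\frac{Un^2}{2000m}.
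\]
The conclusion of Theorem~\ref{thm:lower} therefore holds whenever $JS\le m/n$. Choose $S$ and $J$ as in the proof of Theorem~\ref{thm:main}, now with $U_0=\lfloor m/n\rfloor$. If $S_0\le U_0$, we get $\Val^{\mathrm{disc}}\gtrsim\sqrt{nL}\cdot n/(\sqrt m\log n)$. Otherwise we get $\Val^{\mathrm{disc}}\gtrsim n/\sqrt{\log n}$. Together with \eqref{eq:classical}, this proves the claim. \qed

\end{document}
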